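# Classification of all limit points of a line search interior point method for nonlinear programming without regularity assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When its penalty parameter diverges, the line search interior point method of Liu and Sun is known to have, on a bounded run, one limit point that is degenerate or is an infeasible stationary point. We show by a $C^\infty$ example that another limit point of the same run can be feasible, regular and not a KKT point. We then give a method that stores its iterates and may return to them, and we classify all of its limit points. The problem functions need only have locally Lipschitz gradients. The Hessian approximations, divided by the penalty parameter, are chosen bounded and uniformly positive definite. Either all limit points are infeasible stationary points, or all are feasible and each is a KKT point unless the local error bound fails at that very point. If the constraints are analytic or semialgebraic, every feasible limit point satisfies the complementary approximate KKT condition. These statements apply to the entire sequence of points at which derivatives are evaluated. They require neither bounded iterates nor any condition at the other limit points.

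**Key words:** nonlinear programming, interior point methods, limit points, error bound

## 1. Introduction

This paper concerns the problem

$$\min\ f(x)\quad\text{s.t.}\quad c(x)\le 0, \tag{1.1}$$

where $f:\Re^n\to\Re$ and $c:\Re^n\to\Re^m$ have locally Lipschitz first derivatives. We write $g=\nabla f$, $A=\nabla c\in\Re^{n\times m}$ and $v(x)=\|c(x)_+\|$, and we denote the feasible set by $\mathcal F$. Outside $\mathcal F$ we have $\nabla v=Ac_+/v$. A point with $v>0$ and $\nabla v=0$ is an *infeasible stationary point*.

A line search interior point method (IPM) takes damped primal-dual steps for

$$\min\ f(x)-\mu\sum_{i=1}^m\ln y_i\quad\text{s.t.}\quad c(x)+y=0 \tag{1.2}$$

with decreasing values of $\mu$. Wächter and Biegler [22] found that many such methods can stall at points with no stationarity property. Liu and Sun [16, Theorems 4.4 and 4.6] gave a remedy that needs no regularity assumption. They fix $\mu$ and assume $C^2$ data, bounded iterates, and bounded, uniformly positive definite Hessian approximations. If their penalty parameter stays bounded, every limit point is a KKT point of (1.2). Otherwise *some* limit point is an infeasible stationary point or a feasible point with linearly dependent active gradients.

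The restriction to some limit point is common.

- Byrd, Gilbert and Nocedal [8] treat the whole sequence when it is not asymptotically feasible, but obtain one limit point in the feasible degenerate case.
- Chen and Goldfarb [9] replace linear dependence by failure of the Mangasarian-Fromovitz constraint qualification (MFCQ), again at one limit point when the penalty parameter diverges.
- Among SQP methods, the degenerate alternative is established along a subsequence in [7] and at one limit point in [18]. In [14] one limit point is stationary, and all are if an extended MFCQ holds at every limit point.

Two lines of work come closer to ours. Phase I-phase II methods of feasible directions [19] give a Fritz-John type condition at every limit point. That condition is empty wherever MFCQ fails, for instance on all of $\mathcal F$ if an equation is written as two inequalities. Andreani, Haeser, Prado and Secchin [3], followed by Kanzow and Krüger [15], obtain KKT points under the much weaker *error bound* at $x^*\in\mathcal F$:

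$$\operatorname{dist}(x,\mathcal F)\le\kappa\, v(x)\quad\text{for some }\kappa>0\text{ and all }x\text{ near }x^*. \tag{1.3}$$

This holds for linear constraints, under MFCQ [21], and under constant rank and constant positive linear dependence conditions [4]. Their results concern the outer iterates of an augmented Lagrangian method, each of which has already passed a stationarity test.

We obtain the error bound conclusion for the entire sequence of a line search IPM, inner iterations included. Under Assumption 3.1, which only adds a rule for choosing the Hessian approximations, **every** limit point of Algorithm 4.1 is

(a) a KKT point of (1.1), or

(b) a feasible point at which (1.3) fails, and hence a Fritz-John point, or

(c) an infeasible stationary point, in which case all limit points are of this type.

Case (b) can usually be sharpened. A point $x^*\in\mathcal F$ is an *approximate KKT* (AKKT) point [2] if there are $w^j\to x^*$ and $\lambda^j\ge0$ such that $g(w^j)+A(w^j)\lambda^j\to0$ and $\lambda_i^j=0$ whenever $c_i(x^*)<0$. It is a *complementary* AKKT (CAKKT) point [5] if, in addition, $\lambda^j_ic_i(w^j)\to0$ for all $i$. We prove that a feasible limit point $x^*$ is a CAKKT point whenever it satisfies the following Łojasiewicz condition, which is automatic for analytic or semialgebraic constraints.

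**(L)** There are $a>0$, $\theta\in[0,1)$ and an open set $U\ni x^*$ such that $\|\nabla v(x)\|\ge a\,v(x)^\theta$ for all $x\in U\setminus\mathcal F$.

Both (1.3) and (L) are used only at the limit point under examination, and the iterates need not be bounded. We know of no earlier local method with property (a)-(c).

The difficulty is that increases of the penalty parameter raise the merit function by amounts that need not be summable. The iterates can therefore climb along a degenerate part of $\mathcal F$ and descend through a regular part indefinitely. A known feasible point with a low objective value would stop this, through the restart rule of Lu and Zhang [17]. Under (1.3) alone, however, a method may never meet an exactly feasible point. We therefore treat every past iterate as a tentative substitute for one, and try to restore its feasibility only when the merit value has risen above a level attached to it.

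Section 2 contains the counterexample and a basic algorithm. Section 3 classifies the limit points of that algorithm, except when they are feasible and the penalty parameter diverges. Section 4 adds the restoration procedure and settles the remaining case. Section 5 verifies (L) for two types of constraints.

## 2. An example and the first algorithm

We begin by showing that the conclusion of [16] cannot be extended to all limit points of the method studied there.

**Proposition 2.1** *There are $f,c\in C^\infty(\Re^3)$, with $m=1$, and a run of Algorithm 4.1 of [16] satisfying all assumptions of that paper, such that one limit point is feasible, has a nonzero constraint gradient, and is a KKT point of neither (1.1) nor (1.2).*

*Proof.* In the notation of [16], take $\mu=1$, $B_k=I$, $\xi=1/4$, $\sigma_0=0.1$, $\beta_1=2/3$, $\beta_2=2$ and $\rho_0=1$. Compute the auxiliary step from [16, (5.1)-(5.3)] with radius 2.

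Put $r=c+y$. If $|r|\le2(\|A\|^2+y^2)^{1/2}$, as will always be the case, the auxiliary step satisfies the linearized constraint. The direction and $\lambda^+=\lambda+d_\lambda$ then solve

$$d_x+A\lambda^+=-g,\qquad \lambda d_y+y\lambda^+=1,\qquad A^\top d_x+d_y=-r. \tag{2.1}$$

Let $T_k=g^\top d_x-d_y/y+\frac12\|d_x\|^2+\frac12\lambda d_y^2/y$. The rest of the iteration is as follows.

- The penalty rule [16, (2.14)] keeps $\rho_k$ if $\rho_kr_k\ge T_k$, and otherwise sets $\rho_{k+1}=\max\{2\rho_k,T_k/r_k\}$.
- The unit step is accepted if $y+d_y\ge y/4$ and the change in $f-\ln y+\rho_{k+1}|c+y|$ is at most $0.1\pi_k$, where $\pi_k=g^\top d_x-d_y/y-\rho_{k+1}r_k$, provided that a dual stepsize as in the next item exists.
- If $c(x^{k+1})\ge0$, the slack is not reset, and the dual stepsize is the largest one in $[0,1]$ that gives $y^{k+1}\lambda^{k+1}\in[2/3,2]$.

*The data.* Let $j(k)=k\bmod10$, $t_0=0.1$ and $t_{k+1}=t_k-t_k^2$. Then $t_k\to0$ and $t_k\ge1/(2k+10)$. Let $y^0=1$ and

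$$y^{k+1}=\frac{y^k}{2}\quad\text{if }j(k)\le8,\qquad y^{k+1}=\frac{5y^k}{2+3(y^k)^2}\quad\text{if }j(k)=9,$$

so that $y^{k+10}\le\frac5{1024}y^k$. Take $q\in C^\infty(\Re)$ equal to 1 near 0 and supported in $(-\frac12,\frac12)$. Define

$$f(x)=4x_1+\frac5{2\pi}\sin2\pi x_1+\frac{x_2^2}2+\frac{x_3^3}3,$$

$$c(x)=q(x_1-9)\,x_2+\sum_{k:\,j(k)\le8}y^k\big(7-7.5(x_1-j(k))\big)\,q(x_1-j(k))\,q\Big(\frac{x_3-t_k}{t_k^2}\Big).$$

The terms of $c$ have disjoint supports. The derivatives of order $p$ of the $k$th term are $O(y^kt_k^{-2p})$, which is summable in $k$. Hence $c\in C^\infty$.

Start from $x^0=(0,0,t_0)$, $y^0=1$ and $\lambda^0=2/3$. We show by induction that the $k$th slack is $y^k$, that $\lambda^k=2/(3y^k)$, and that $x^k=(j(k),x_2^k,t_k)$. Here $x_2^k=-y^k$ if $k$ is a positive multiple of 10, and $x_2^k=0$ otherwise.

*Case $j(k)\le8$.* We have $g=(9,x_2^k,t_k^2)$, $A=(-7.5y^k,0,0)$ and $r_k=8y^k$. The solution of (2.1) is

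$$d_x=(1,-x_2^k,-t_k^2),\qquad d_y=-y^k/2,\qquad\lambda^+=4/(3y^k).$$

With $w=(x_2^k)^2+t_k^4\le0.01$ we get $T_k=121/12-w/2\in[10,10.1]$. Thus $S:=\rho_{k+1}r_k\ge10$. The unit step at least halves $r$, so the merit function changes by at most

$$4+\ln2-S/2\le0.1(9.5-w-S)=0.1\pi_k.$$

The full dual step gives $y^{k+1}\lambda^{k+1}=2/3$, and both steps are accepted.

*Case $j(k)=9$.* We have $g=(9,0,t_k^2)$, $A=(0,1,0)$ and $r_k=y^k\le2^{-9}$. The solution of (2.1) is

$$d_x=(-9,-y^{k+1},-t_k^2),\qquad d_y=y^{k+1}-y^k,\qquad\lambda^+=y^{k+1}.$$

Since $0<d_y/y^k<3/2$, we have $T_k<0$ and $\rho_{k+1}=\rho_k$.

The penalty parameter was last increased at an index $i<k$ with $j(i)\le8$; there is an increase at $i=0$. Hence $\rho_kr_i\le2T_i\le20.2$. Also $r_i\ge r_{k-1}=16y^k$ and $r_{k+1}=8y^{k+1}\le20y^k$, so $\rho_kr_{k+1}\le25.25$. The merit function therefore changes by at most

$$-36+0.01+25.25-\rho_kr_k\le0.1(-83-\rho_kr_k)\le0.1\pi_k.$$

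As $\gamma$ runs through $[0,1]$, the product $y^{k+1}(\lambda^k+\gamma d_\lambda)$ decreases from a value in $(2/3,5/3)$ to $(y^{k+1})^2<2/3$. So the unit primal step is accepted and $y^{k+1}\lambda^{k+1}=2/3$. This completes the induction.

The sequence is bounded and has $(9,0,0)$ as a limit point. There $c=0$, $\nabla c=(0,1,0)$ and $\nabla f=(9,0,0)$. ∎

We now turn to our method. For $z=(x,y)$ with $y>0$, let

$$\phi(z;\mu,\rho)=f(x)-\mu\sum_{i=1}^m\ln y_i+\rho\|(c(x)+y)_+\|,\qquad P(x;\rho)=f(x)+\rho v(x).$$

We write $f_k,v_k,g^k,c^k,A_k$ for values at $x^k$, and set $Y_k=\operatorname{diag}(y^k)$, $\Lambda_k=\operatorname{diag}(\lambda^k)$ and $e=(1,\dots,1)^\top$. All iterates will satisfy $r^k:=c^k+y^k\ge0$, so $\phi_k:=\phi(z^k;\mu_k,\rho_k)$ equals the merit value used in [8, 16]. For $d=(d_x,d_y)$ define

$$\pi_k(d)={g^k}^\top d_x-\mu_ke^\top Y_k^{-1}d_y+\rho_k\big(\|(r^k+A_k^\top d_x+d_y)_+\|-\|r^k\|\big),$$

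$$\psi_k(d)=\pi_k(d)+\tfrac12d_x^\top B_kd_x+\tfrac12d_y^\top Y_k^{-1}\Lambda_kd_y .$$

**Algorithm 2.2**

**Step 1** Choose $x^0$, $\mu_0\in(0,1]$, $\rho_0\ge\max\{1,2\sqrt m\mu_0\}$, constants $\xi,\delta,\sigma,\tau\in(0,1)$, and $0<\beta_1<1<\beta_2$. Set $y^0=\max\{-c^0,(\mu_0/\rho_0)e\}$ and $k=0$. Initialize the archive $\mathcal A=\{x^0\}$.

**Step 2** Choose a symmetric positive definite $B_k$, and $\lambda^k$ with $\beta_1\mu_ke\le Y_k\lambda^k\le\beta_2\mu_ke$. Find $d^k$ with $\psi_k(d^k)\le\tau\min_d\psi_k(d)$. Put

$$\Delta_k=-\psi_k(d^k)\ge0,\qquad\chi_k=\rho_k(\Delta_k+\mu_k).$$

**Step 3** If $\chi_k\le v_k$, set $(\mu_{k+1},\rho_{k+1})=(\mu_k/4,2\rho_k)$ and go to Step 5. Otherwise, if $\Delta_k\le\mu_k$, set $(\mu_{k+1},\rho_{k+1})=(\mu_k/4,\rho_k)$ and go to Step 5.

**Step 4** Let $\hat\alpha_k$ be the largest $\alpha\le1$ with $y^k+\alpha d_y^k\ge\xi y^k$. Let $\alpha_k$ be the first of $\hat\alpha_k,\delta\hat\alpha_k,\delta^2\hat\alpha_k,\dots$ for which

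$$\phi(z^k+\alpha_kd^k;\mu_k,\rho_k)\le\phi_k+\sigma\alpha_k\pi_k(d^k). \tag{2.2}$$

Set $x^{k+1}=x^k+\alpha_kd_x^k$ and $y^{k+1}=\max\{y^k+\alpha_kd_y^k,-c^{k+1}\}$, and add $x^{k+1}$ to $\mathcal A$. Keep $\mu$ and $\rho$, increase $k$ by one, and return to Step 2.

**Step 5** (Restart) Let $x^{k+1}$ minimize $P(\cdot\,;\rho_{k+1})$ over $\mathcal A$, and set $y^{k+1}=\max\{-c^{k+1},(\mu_{k+1}/\rho_{k+1})e\}$. Increase $k$ by one and return to Step 2.

We call $k$ an *update index* if Step 5 is executed at iteration $k$. No stopping test is imposed, so the sequence is infinite.

**Remark 1.** The function $\psi_k$ is a strongly convex penalty model of the kind introduced by Fletcher [13]. Suppose that the primal-dual Newton system

$$B_kd_x+A_k\lambda^+=-g^k,\qquad\Lambda_kd_y+Y_k\lambda^+=\mu_ke,\qquad A_k^\top d_x+d_y=-r^k$$

gives $\lambda^+\ge0$ and $\|\lambda^+\|\le\rho_k$. Then $\lambda^+$ is a subgradient of $\rho_k\|(\cdot)_+\|$ at 0, so the Newton direction minimizes $\psi_k$. In other cases Step 2 asks for an approximate solution of a convex problem, without further evaluations of $f$ or $c$. The vector $\lambda^k$ can be any multiplier estimate projected onto the prescribed box.

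**Remark 2.** The line search is finite. Put $s^k=Y_k^{-1}d_y^k$. The function $\pi_k$ is convex with $\pi_k(0)=0$, and $t-\ln(1+t)\le t^2/(2\xi)$ when $1+t\ge\xi$. Hence, for $0\le\alpha\le\hat\alpha_k$,

$$\phi(z^k+\alpha d^k;\mu_k,\rho_k)-\phi_k\le\alpha\pi_k(d^k)+\alpha^2\Big(L\rho_k\|d_x^k\|^2+\frac{\mu_k}{2\xi}\|s^k\|^2\Big), \tag{2.3}$$

where $L$ is a Lipschitz constant of $g$ and $A$ on $[x^k,x^k+d_x^k]$. In Step 4 we have $-\pi_k(d^k)\ge\Delta_k>\mu_k$, so (2.2) holds for small steps. The slack reset, taken from [8], does not change $(c+y)_+$ and does not decrease $y$. It therefore does not increase $\phi$.

## 3. Convergence analysis of Algorithm 2.2

The following is in force from here on.

**Assumption 3.1**

*(1) The first derivatives of $f$ and $c$ are locally Lipschitz on $\Re^n$.*

*(2) The matrices $B_k$ are chosen so that $\nu_2\rho_kI\preceq B_k\preceq\nu_1\rho_kI$ for fixed $\nu_1\ge\nu_2>0$.*

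Part (2) does not restrict the problem, since it can be enforced by clipping eigenvalues. For bounded $\{\rho_k\}$ it is the assumption made in [16]. The factor $\rho_k$ reflects the size of a Lagrangian Hessian with multipliers of norm $\rho_k$.

The proofs in this section use only that $\mathcal A$ is finite at each restart, never loses a point, and contains all iterates so far. They will therefore apply to Algorithm 4.1 as well. An infinite index set $\mathcal K$ is called *$x$-bounded* if $\{x^k\}_{k\in\mathcal K}$ is bounded.

Put $\varepsilon_k=m\mu_k(1+\ln(\rho_k/\mu_k))$. After $j$ updates, $\mu_k=4^{-j}\mu_0$ and $\rho_k\le2^j\rho_0$. In particular $\{\varepsilon_k\}$ is bounded.

**Lemma 3.2** *If $u=x^0$, or if $u$ belonged to $\mathcal A$ at a restart that produced some $x^j$ with $j\le k$, then*

$$\phi_k\le P(u;\rho_k)+\varepsilon_k. \tag{3.1}$$

*For every $k$,*

$$\phi_k\ge f_k+(\rho_k-\sqrt m\mu_k)\|r^k\|-\sqrt m\mu_k\|c^k\|\ge P(x^k;\rho_k)-2\sqrt m\mu_k\|c^k\|. \tag{3.2}$$

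*Moreover, $\{r^k\}$ is bounded on every $x$-bounded set.*

*Proof.* Let $j\le k$ be the last index produced by Step 1 or Step 5. The parameters are constant from $j$ to $k$, and $\phi_k\le\phi_j$. We have $y^j\ge(\mu_j/\rho_j)e$ and $0\le r^j\le c^j_++(\mu_j/\rho_j)e$. Hence $\phi_j\le P(x^j;\rho_j)+\varepsilon_j$, and the choice of $x^j$ gives (3.1).

Next, $\sum_i\ln y_i^k\le\sqrt m\|y^k\|\le\sqrt m(\|r^k\|+\|c^k\|)$ and $v_k\le\min\{\|r^k\|,\|c^k\|\}$. These give (3.2). For the last assertion, combine (3.2) with (3.1) for $u=x^0$, use $\rho_k-\sqrt m\mu_k\ge\rho_k/2$, and divide by $\rho_k\ge1$. ∎

**Lemma 3.3** *For every $k$,*

$$\frac{\nu_2\rho_k}4\|d_x^k\|^2+\frac{\beta_1\mu_k}4\|s^k\|^2\le\frac{\|g^k\|^2}{\nu_2\rho_k}+\frac{m\mu_k}{\beta_1}+\rho_k\|r^k\|. \tag{3.3}$$

*Thus $\{d_x^k\}$ is bounded on $x$-bounded sets. If $k$ is not an update index, then*

$$\phi_k-\phi_{k+1}\ge\sigma\sqrt{2\nu_2\rho_k\Delta_k}\,\|x^{k+1}-x^k\|. \tag{3.4}$$

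*Proof.* The definitions of $\psi_k$ and $\pi_k$ give

$$\Delta_k+\frac{\nu_2\rho_k}2\|d_x^k\|^2+\frac{\beta_1\mu_k}2\|s^k\|^2\le-\pi_k(d^k)\le\|g^k\|\|d_x^k\|+\sqrt m\mu_k\|s^k\|+\rho_k\|r^k\|.$$

Young's inequality on the right yields (3.3). The left side is at least $\sqrt{2\nu_2\rho_k\Delta_k}\,\|d_x^k\|$, so (2.2) yields (3.4). ∎

**Lemma 3.4** *If $\{x^k\}$ has a limit point, there are infinitely many update indices. Consequently $\mu_k$, $\rho_k\mu_k$ and $\varepsilon_k$ tend to zero.*

*Proof.* Otherwise the parameters eventually have constant values $\mu,\rho$, and from then on $\{\phi_k\}$ decreases and $-\pi_k(d^k)>\mu$. Let $\mathcal K$ be $x$-bounded. By (3.3), $d_x^k$ and $s^k$ are bounded on $\mathcal K$. So $\hat\alpha_k$ is bounded away from zero on $\mathcal K$, and by (2.3) so is $\alpha_k$. Then (2.2) gives $\phi_k\to-\infty$, contrary to (3.2) on $\mathcal K$. ∎

The next lemma produces a nearly stationary point of $P$ close to $x^k$ when $\chi_k$ is small. Passing to a nearby point in this way follows Drusvyatskiy, Ioffe and Lewis [12].

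**Lemma 3.5** *Let $\mathcal K$ be $x$-bounded. There is $M>0$ such that, for $k\in\mathcal K$ and $\|w-x^k\|\le1$,*

$$P(w;\rho_k)\ge P(x^k;\rho_k)-M\chi_k/\rho_k-M\rho_k\|w-x^k\|^2. \tag{3.5}$$

*If also $\chi_k<\rho_k^2$, then $P(\cdot\,;\rho_k)+2M\rho_k\|\cdot-x^k\|^2$ has a local minimizer $w^k$, with a multiplier $\hat\lambda^k\ge0$, such that*

$$\|w^k-x^k\|\le\sqrt{\chi_k}/\rho_k,\qquad\|g(w^k)+A(w^k)\hat\lambda^k\|\le4M\sqrt{\chi_k}. \tag{3.6}$$

*Here $\|\hat\lambda^k\|\le\rho_k$, and $\hat\lambda_i^k=0$ if $c_i(w^k)<0$. If $w^k\notin\mathcal F$, then $\hat\lambda^k=\rho_kc(w^k)_+/v(w^k)$.*

*Proof.* Let $p=w-x^k$. By Step 2, $\psi_k(p,-y^k)\ge-\Delta_k/\tau$. Since $\|r^k\|\ge v_k$, this implies

$${g^k}^\top p+\rho_k\big(\|(c^k+A_k^\top p)_+\|-v_k\big)\ge-\frac{\Delta_k}\tau-m\Big(1+\frac{\beta_2}2\Big)\mu_k-\frac{\nu_1\rho_k}2\|p\|^2.$$

The left side differs from $P(w;\rho_k)-P(x^k;\rho_k)$ by at most $L\rho_k\|p\|^2$, with $L$ independent of $k\in\mathcal K$. This proves (3.5).

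Let $w^k$ minimize $P(w;\rho_k)+2M\rho_k\|w-x^k\|^2$ over $\|w-x^k\|\le1$. Comparing with $w=x^k$ and using (3.5), we obtain the first inequality in (3.6). Hence $w^k$ lies in the interior of the ball. Its first order condition is

$$g(w^k)+A(w^k)\hat\lambda^k+4M\rho_k(w^k-x^k)=0,$$

where $\hat\lambda^k$ is a subgradient of $\rho_k\|(\cdot)_+\|$ at $c(w^k)$. Every such subgradient has the stated properties, and the second inequality in (3.6) follows. ∎

In the next proof we use that (1.3) implies (L) with $\theta=0$. This fact does not involve the algorithm and is proved in Theorem 5.1.

**Lemma 3.6** *Let $x^k\to x^*$ along $\mathcal K$.*

*(i) If $v(x^*)>0$, $\rho_k\to\infty$, and $\chi_k/\rho_k^2\to0$ along $\mathcal K$, then $\nabla v(x^*)=0$.*

*(ii) If $v(x^*)=0$ and $\chi_k\to0$ along $\mathcal K$, then $x^*$ is an AKKT point. It is a CAKKT point if (L) holds at $x^*$. It is a KKT point if $\{\rho_k\}$ is bounded or (1.3) holds at $x^*$.*

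*Proof.* In both parts Lemma 3.5 applies for large $k\in\mathcal K$, and $w^k\to x^*$. Whenever $w^k\notin\mathcal F$, (3.6) gives

$$\rho_k\|\nabla v(w^k)\|\le\|g(w^k)\|+4M\sqrt{\chi_k}. \tag{3.7}$$

Division by $\rho_k$ proves (i).

In (ii), the AKKT property follows from (3.6). The sum $\sum_i|\hat\lambda_i^kc_i(w^k)|$ equals $\rho_kv(w^k)$. Under (L), inequality (3.7) shows that this is $O(v(w^k)^{1-\theta})$, which proves the CAKKT property. If $\{\rho_k\}$ is bounded, any limit point of $\{\hat\lambda^k\}$ is a KKT multiplier.

Finally, suppose that $\rho_k\to\infty$ and (1.3) holds. Then $\|\nabla v\|$ is bounded away from zero at infeasible points near $x^*$. By (3.7), $w^k\in\mathcal F$ for large $k$. Thus $w^k$ locally minimizes $\tilde f_k=f+2M\rho_k\|\cdot-x^k\|^2$ over $\mathcal F$.

For large $k$ we have $\|\nabla\tilde f_k(w^k)\|<G:=\|g(x^*)\|+1$, so $\tilde f_k$ is $G$-Lipschitz near $w^k$. By exact penalization [10, Proposition 2.4.3], $w^k$ is an unconstrained local minimizer of $\tilde f_k+G\operatorname{dist}(\cdot,\mathcal F)$. By (1.3) it is also one of $\tilde f_k+G\kappa v$. Hence (3.6) holds with a nonnegative complementary multiplier of norm at most $G\kappa$. A limit point of these multipliers is a KKT multiplier at $x^*$. ∎

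To reach arbitrary limit points, we measure the decrease of $\phi$ as the iterates cross a ball. This device is familiar from trust region theory [11, Section 6.4].

**Lemma 3.7** *Let $x^*$ be a limit point of $\{x^k\}$. Let either $\omega_k=1$ for all $k$ or $\omega_k=\rho_k$ for all $k$. Suppose that there are $R,b>0$ such that*

$$\chi_k\ge b\,\omega_k^2\quad\text{and}\quad\chi_k>v_k\qquad\text{for all large }k\text{ with }\|x^k-x^*\|\le R. \tag{3.8}$$

*Then there are $\gamma>0$ and indices $k_j<l_j$, with $k_j\to\infty$, such that $x^{k_j}\to x^*$, $\{x^{l_j}\}$ is bounded, $\rho_{l_j}=\rho_{k_j}$, and*

$$\|x^{l_j-1}-x^*\|\le R<\|x^{l_j}-x^*\|,\qquad\phi_{l_j}\le\phi_{k_j}-\gamma\,\omega_{k_j}.$$

*Proof.* By Lemma 3.4, $\rho_k\mu_k\to0$. So for large $k$ with $\|x^k-x^*\|\le R$ we have $\rho_k\Delta_k\ge b\omega_k^2/2>\rho_k\mu_k$. Together with $\chi_k>v_k$, this shows that $k$ is not an update index. By (3.4),

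$$\phi_k-\phi_{k+1}\ge\sigma\sqrt{\nu_2b}\;\omega_k\|x^{k+1}-x^k\|.$$

Choose large indices $k_j$ with $x^{k_j}\to x^*$ and $\|x^{k_j}-x^*\|\le R/2$. Since there are infinitely many update indices, there is a first $l_j>k_j$ with $\|x^{l_j}-x^*\|>R$. Summing from $k_j$ to $l_j-1$ gives the claim with $\gamma=\sigma\sqrt{\nu_2b}\,R/2$. The boundedness of $\{x^{l_j}\}$ follows from Lemma 3.3. ∎

Observe that the first inequality in (3.8) holds for some $R,b>0$ unless there is a subsequence along which $x^k\to x^*$ and $\chi_k/\omega_k^2\to0$.

Let $\mathcal A_\infty$ be the set of all points ever archived, and put $\bar v=\inf_{\mathcal A_\infty}v$.

**Theorem 3.8** *Under Assumption 3.1, let $x^*$ be any limit point of $\{x^k\}$.*

*(1) If $\{\rho_k\}$ is bounded, then $x^*$ is a KKT point of (1.1) and $f(x^*)=\limsup_k\phi_k$.*

*(2) If $\rho_k\to\infty$, then $v(x^*)=\bar v$, and $\|r^k\|\to\bar v$ on every $x$-bounded set. If moreover $\bar v>0$, then $x^*$ is an infeasible stationary point.*

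*(3) If $x^*$ is feasible and is a limit along update indices, then it is an AKKT point. If it is feasible and is a limit along indices at which $\rho_k$ is doubled, then (1.3) fails at $x^*$.*

*Proof.* (1) Let $\rho$ be the final penalty parameter and $\bar P=\inf_{\mathcal A_\infty}P(\cdot\,;\rho)$. By Lemma 3.4 and (3.1), $\limsup\phi_k\le\bar P$. On an $x$-bounded set, (3.2) gives $\phi_k\ge P(x^k;\rho)-o(1)$, and $P(x^k;\rho)\ge\bar P$. Hence $\bar P=P(x^*;\rho)$ is finite, and $\phi_k\to\bar P$ on every $x$-bounded set.

This excludes the conclusion of Lemma 3.7 with $\omega_k=1$. Since $\rho_k$ is eventually constant, $\chi_k>v_k$ for all large $k$. Therefore $\chi_k\to0$ along a subsequence converging to $x^*$. It follows that $v(x^*)=0$, and Lemma 3.6(ii) applies.

(2) By (3.1), $\limsup\phi_k/\rho_k\le\bar v$. On an $x$-bounded set, Lemma 3.2 gives $\phi_k/\rho_k\ge\|r^k\|-o(1)$, and $\|r^k\|\ge v_k\ge\bar v$. So $\phi_k/\rho_k$, $\|r^k\|$ and $v_k$ all tend to $\bar v$ on that set.

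This excludes the conclusion of Lemma 3.7 with $\omega_k=\rho_k$. For this choice the first inequality in (3.8) implies the second for large $k$. Therefore $\chi_k/\rho_k^2\to0$ along a subsequence converging to $x^*$. If $\bar v>0$, Lemma 3.6(i) applies.

(3) At an update index, $\chi_k\le\max\{v_k,2\rho_k\mu_k\}$. The first assertion thus follows from Lemma 3.6(ii).

For the second, $\rho_k\to\infty$ and $0<\chi_k\le v_k\to0$ along the subsequence. Suppose that (1.3) holds, and take for $w$ in (3.5) a feasible point nearest to $x^k$. With $G$ a local Lipschitz constant of $f$, we get

$$\rho_kv_k\le G\kappa v_k+Mv_k/\rho_k+M\rho_k\kappa^2v_k^2.$$

After division by $\rho_kv_k$ the right side tends to zero, a contradiction. ∎

## 4. A refinement of Algorithm 2.2 that restores earlier iterates

The case $\rho_k\to\infty$, $\bar v=0$ remains. It is the case that occurs in Proposition 2.1. Define

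$$h(0)=0,\qquad h(t)=1/\ln(3+1/t)\quad(t>0).$$

This function is continuous and less than 1, and $t^p/h(t)\to0$ as $t\downarrow0$ for every $p>0$.

**Algorithm 4.1** *(Algorithm 2.2 with restoration)*

Steps 1-4 are unchanged. In addition, each iterate $x^i$ opens a *record*. It consists of a movable point $u_i$, initially $x^i$, and the fixed radius and level

$$\eta_i=h(v_i),\qquad\zeta_i=f_i+\eta_i.$$

**Step 5′** If $\rho_{k+1}>\rho_k$, perform the following *sweep*. In either case, then execute Step 5.

(i) End the sweep if no record is open. Otherwise select the open record $i\le k$ of least level, breaking ties by the least index. End the sweep if

$$\min_{\mathcal A}P(\cdot\,;\rho_{k+1})\le\zeta_i+\mu_{k+1}. \tag{4.1}$$

(ii) Put $u=u_i$. If $\eta_i\|\nabla v(u)\|<v(u)$, close the record and return to (i).

(iii) Let $p=-v(u)\nabla v(u)/\|\nabla v(u)\|^2$. Let $u^+=u+\alpha p$, where $\alpha$ is the first of $1,\delta,\delta^2,\dots$ such that

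$$v(u^+)\le(1-\sigma\alpha)v(u). \tag{4.2}$$

(iv) If $\|u^+-x^i\|\le\eta_i$ and $f(u^+)\le\zeta_i$, set $u_i=u^+$ and add $u^+$ to $\mathcal A$. Otherwise close the record. Return to (i).

The direction in (iii) is Polyak's [20]. We call the points $u$ examined in (ii) *restoration points*. Derivatives are evaluated only at these points and at the iterates $x^k$.

We always have $u_i\in\mathcal A$ and $f(u_i)\le\zeta_i$. Failure of (4.1) therefore implies

$$v(u_i)>\mu_{k+1}/\rho_{k+1}, \tag{4.3}$$

so the gradient in (ii) exists.

**Lemma 4.2** *If $u_i$ is moved infinitely often, then $v(u_i)\to0$. Every sweep is finite.*

*Proof.* In (iii) we have $\|u-x^i\|<1$ and $\|p\|\le\eta_i<1$. The gradient $Ac_+$ of $v^2/2$ has a Lipschitz constant $L>0$ on the ball of radius 2 about $x^i$. Hence

$$v(u+\alpha p)^2\le(1-2\alpha)v(u)^2+L\alpha^2\qquad(0\le\alpha\le1).$$

The search in (iii) therefore ends with $\alpha\ge\min\{1,2\delta(1-\sigma)v(u)^2/L\}$. With (4.2), this proves the first assertion. By (4.3), no record is moved infinitely often within one sweep. Only finitely many records exist during a sweep, and each pass moves or closes one of them. ∎

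The next lemma is the classical Łojasiewicz length estimate in discrete form; compare [1].

**Lemma 4.3** *Let (L) hold at $x^*$, and let the closed ball of radius $2R$ about $x^*$ lie in $U$. Put $\ell(t)=t^{1-\theta}/(a\sigma(1-\theta))$. If $\|u-x^*\|\le R$ and $\ell(v(u))\le R$, then any succession of steps (iii) starting from $u$ has total length at most $\ell(v(u))$.*

*Proof.* For a step from an infeasible point $w$ of the ball, (L), (4.2) and the concavity of $\ell$ give

$$\|w^+-w\|=\frac{\alpha v(w)}{\|\nabla v(w)\|}\le\frac{v(w)-v(w^+)}{a\sigma v(w)^\theta}\le\ell(v(w))-\ell(v(w^+)).$$

By induction, the accumulated length is at most $\ell(v(u))\le R$, and the points stay in the ball. ∎

We now show that one limit point satisfying (L) bounds the merit values of the entire sequence.

**Lemma 4.4** *Let $\rho_k\to\infty$, and let $x^*$ be a feasible limit point of $\{x^k\}$ at which (L) holds. Then $\limsup_k\phi_k=f(x^*)$.*

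*Proof.* Inequality (3.2) gives $\limsup\phi_k\ge f(x^*)$.

For the converse, take $R$ and $\ell$ as in Lemma 4.3, and let $G$ bound $\|g\|$ on the ball of radius $2R$. Since $\ell(t)/h(t)\to0$, every iterate $x^i$ close enough to $x^*$ satisfies

$$\|x^i-x^*\|\le R,\qquad\ell(v_i)\le R,\qquad(1+G)\ell(v_i)\le\eta_i.$$

We claim that such a record is never closed. If $v_i=0$, it never reaches (ii), by (4.3). Otherwise Lemma 4.3 keeps all of its points in the ball, and at each of its restoration points

$$v(u)/\|\nabla v(u)\|\le v_i^{1-\theta}/a\le\ell(v_i)\le\eta_i.$$

So it is not closed in (ii). The same lemma gives $\|u^+-x^i\|\le\ell(v_i)\le\eta_i$ and $f(u^+)\le f_i+G\ell(v_i)\le\zeta_i$. So it is not closed in (iv).

Every sweep at an iteration $j\ge i$ therefore ends with (4.1) for a record of level at most $\zeta_i$. For large $k$, let $j(k)$ be the last iteration before $k$ with a sweep. Then $\rho_k=\rho_{j(k)+1}$, and (3.1) gives

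$$\phi_k\le\zeta_i+\mu_{j(k)+1}+\varepsilon_k.$$

Since $j(k)\to\infty$, we get $\limsup\phi_k\le\zeta_i$. Finally, $\zeta_i\to f(x^*)$ as $x^i\to x^*$. ∎

The sweeps might create limit points of their own, and these must be classified too.

**Lemma 4.5** *Let $x^*$ be a limit point of the sequence of restoration points. Then either $x^*$ is a limit point of $\{x^k\}$, or $\bar v=0$ and $x^*$ is a feasible point at which (L) fails.*

*Proof.* By Lemma 4.2 there are infinitely many sweeps, so $\rho_k\to\infty$. Take restoration points converging to $x^*$. After passing to a subsequence, their record indices $i$ either tend to infinity or are all equal.

*Case 1: $i\to\infty$.* Each restoration point lies within $\eta_i<1$ of $x^i$. We may thus assume that $x^i\to x'$, a limit point of $\{x^k\}$.

If $x'$ is feasible, then $\eta_i\to0$, so $x^*=x'$. If it is infeasible, then $\nabla v(x')=0$ by Theorem 3.8(2). For large $i$ in the subsequence, the record is then closed the first time it reaches (ii). Its only restoration point is $x^i$, and again $x^*=x'$.

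*Case 2: $i$ is fixed.* The record is never closed, and $u_i$ is moved in infinitely many sweeps. By Lemma 4.2, $v(u_i)\to0$. Hence $\bar v=0$ and $x^*\in\mathcal F$.

Suppose that (L) holds at $x^*$. Apply Lemma 4.3 from a position of $u_i$ close enough to $x^*$. It shows that the successive positions of $u_i$ form a path of finite length, so they converge to $x^*$.

Consider a sweep in which $u_i$ is moved. Once selected, record $i$ stays selected until the sweep ends, because levels are fixed and no record is opened during a sweep. Test (4.1) fails at its first selection and holds at the end. The only points archived in between are new positions of $u_i$. The minimizer chosen in Step 5 is therefore one of those positions. These restart points converge to $x^*$, which is thus a limit point of $\{x^k\}$. ∎

We can now prove the main result.

**Theorem 4.6** *Let Assumption 3.1 hold. Let $\Omega$ be the set of limit points of the sequence of all iterates and restoration points of Algorithm 4.1, and suppose that $\Omega\ne\emptyset$. Then exactly one of the following holds.*

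*(1) Every point of $\Omega$ is an infeasible stationary point, and $v$ is constant on $\Omega$.*

*(2) Every $x^*\in\Omega$ is feasible and is a Fritz-John point of (1.1). If the error bound (1.3) holds at $x^*$, then $x^*$ is a KKT point. If (L) holds at $x^*$, then $x^*$ is a CAKKT point and $f(x^*)=\limsup_k\phi_k$.*

*Proof.* If $\{\rho_k\}$ is bounded, there are finitely many restoration points, and (2) follows from Theorem 3.8(1). If $\rho_k\to\infty$ and $\bar v>0$, then (1) follows from Lemma 4.5 and Theorem 3.8(2).

Now let $\rho_k\to\infty$ and $\bar v=0$. The same two results give $\Omega\subset\mathcal F$. Let $x^*\in\Omega$ satisfy (L); this includes the case in which (1.3) holds. By Lemma 4.5, $x^*$ is a limit point of $\{x^k\}$. By Lemma 4.4,

$$\Phi:=\limsup_k\phi_k=f(x^*).$$

In view of Lemma 3.6(ii), it suffices to find a subsequence along which $x^k\to x^*$ and $\chi_k\to0$.

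Suppose that there is none. Then there are $R,b>0$ such that $\chi_k\ge b$ for all large $k$ with $\|x^k-x^*\|\le R$. Reduce $R$ so that this closed ball lies in $U$ and $v<b$ on it. Then (3.8) holds with $\omega_k=1$. Let $\gamma$, $k_j$ and $l_j$ be given by Lemma 3.7.

By Theorem 3.8(2), $r^{l_j-1}\to0$. Dividing (3.3) by $\rho_k$ then gives $d_x^{l_j-1}\to0$. A subsequence of $\{x^{l_j}\}$ therefore converges to a point $x'$ with $\|x'-x^*\|=R$. This point is feasible and lies in the open set $U$, so (L) holds there. Lemma 4.4 gives $f(x')=\Phi$. On the other hand, (3.2) and Lemma 3.7 give

$$f(x')\le\limsup_j\phi_{l_j}\le\limsup_j\phi_{k_j}-\gamma\le\Phi-\gamma,$$

a contradiction.

It remains to check the Fritz-John property when (1.3) fails at $x^*$. MFCQ implies (1.3) [21], so MFCQ fails. By Gordan's theorem there is a nonzero $\lambda\ge0$ with $A(x^*)\lambda=0$ and $\lambda^\top c(x^*)=0$. ∎

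**Remark 3.** Suppose that $\{x^k\}$ is bounded and that all its limit points are feasible and satisfy (1.3). By Theorem 3.8(3), $\rho_k$ is then doubled only finitely often, so only finitely many restoration steps are taken. On any bounded run with feasible limit points, Theorem 3.8(3) also provides an AKKT limit point, whether or not (L) holds.

**Remark 4.** Boundedness can be guaranteed from the data. Suppose that $f$ is bounded below, and that $v(x)\to\infty$ and $\ln(1+\|c(x)\|)/v(x)\to0$ as $\|x\|\to\infty$. From $y_i^k\le(1+r_i^k)(1+|c_i^k|)$ we get

$$\phi_k\ge\inf f+\rho_kv_k/2-m\mu_0\ln(1+\|c^k\|).$$

Combine this with (3.1) for $u=x^0$ and divide by $\rho_k\ge1$. It follows that $v_k/2-m\mu_0\ln(1+\|c^k\|)$ is bounded above. Hence $\{x^k\}$ is bounded and $\Omega\ne\emptyset$.

## 5. Validity of condition (L) for two types of constraints

Condition (L) involves neither the objective nor the algorithm, and the method never uses its constants. We verify it in two settings.

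**Theorem 5.1** *Let $c$ satisfy Assumption 3.1(1), and let $x^*\in\mathcal F$.*

*(I) If the error bound (1.3) holds at $x^*$, then (L) holds with $\theta=0$.*

*(II) If each $c_i$ is real analytic or semialgebraic near $x^*$, then (L) holds.*

Part (I) is one direction of an equivalence in [3]. We include the short argument.

*Proof.* (I) Let $x\notin\mathcal F$ be near $x^*$, let $w$ be a nearest feasible point, and put $D=\|w-x\|$. Then $D\le\kappa v(x)$ and $D\le\|x-x^*\|$. With $\lambda=c(x)_+/v(x)$ and a local Lipschitz constant $L$ of $A$,

$$0\ge\lambda^\top c(w)\ge v(x)+\nabla v(x)^\top(w-x)-LD^2.$$

Hence $\|\nabla v(x)\|\ge1/\kappa-L\|x-x^*\|$, which is at least $1/(2\kappa)$ near $x^*$.

(II) We use the following case of [6, Theorem 3.1]. If $V$ is $C^1$ and subanalytic near a critical point $x^*$, then $\|\nabla V\|\ge a'|V-V(x^*)|^{\theta'}$ at all nearby points with $V\neq V(x^*)$, for some $a'>0$ and $\theta'\in[0,1)$.

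This applies to $V=v^2=\sum_i\max\{c_i,0\}^2$. Since $V\le1$ near $x^*$, we may take $\theta'\ge1/2$. At infeasible points near $x^*$ we then have

$$\|\nabla v\|=\frac{\|\nabla V\|}{2v}\ge\frac{a'}2\,v^{2\theta'-1}.$$

This is (L) with $\theta=2\theta'-1$. ∎

**Corollary 5.2** *Let Assumption 3.1 hold, and let each $c_i$ be real analytic or semialgebraic. Then either all limit points of Algorithm 4.1 are infeasible stationary points, or all are CAKKT points with the same objective value.*

*Proof.* Combine Theorems 4.6 and 5.1(II). ∎

To conclude, Theorem 4.6 strengthens the result of Liu and Sun in four respects. It describes every limit point, it concerns the original problem rather than one barrier problem, it narrows the degenerate alternative from linear dependence to failure of the error bound, and it does not assume bounded iterates. Proposition 2.1 shows that the first of these requires a change of algorithm. The price is a convex subproblem when the Newton multiplier is not admissible, and an archive that grows with the run. We do not claim convergence to a single point, a complexity bound, or the AKKT property at every feasible limit point where (L) fails.
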